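# Exact Equilibria in Dynamic Collective Choice Games: Existence for Every Horizon under Proportional Social Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the collective choice game of Salhab, Malhamé and Le Ny, in which agents with linear dynamics move towards one of finitely many destinations while tracking the population mean. For nonuniform populations, the known results need a short horizon or a solvable nonsymmetric Riccati equation, and give only asymptotic Nash equilibria. We assume instead that the agents' types are independent, that expected costs are finite, and that the tracking weights are positive multiples of one positive definite matrix, as in the original model. Then, for every horizon, (i) a mean field fixed point exists, even when the initial distribution has atoms, and (ii) the game with any number $N\ge2$ of agents has an exact Nash equilibrium in decentralized strategies. For identically distributed types, (iii) this equilibrium can be chosen so that an agent who learns all the other trajectories in advance saves at most the fraction $1/N$ of its expected cost. This fraction is optimal for each $N$. Additive noise is allowed: the strategies are pure when the noise matrix is zero or invertible, and are understood in the weak sense otherwise. Proportionality is necessary, in that any two nonproportional positive definite weights occur in a game without equilibrium.

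## I. Introduction

A group that must settle on one of several alternatives faces a tension between what each member prefers and what the others do. Migrating animals choosing a route are a standard example [2], and voters approaching an election are another. In economics, Brock and Durlauf [3] describe this tension by a static discrete choice model whose equilibria are self-consistent anticipations of the average choice.

Salhab, Malhamé and Le Ny [1] introduced a dynamic counterpart. Each agent steers a linear system towards one of $l$ destinations, and pays for its effort and for its distance to the mean trajectory. The terminal cost is a minimum of quadratics, so the problem is not convex, and a small change in the anticipated mean can send an agent to another destination. Later papers added noise [4], cooperation [5] and congestion [6], and proved symmetry breaking for scalar uniform agents [7].

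Two basic questions about this game are considered here. The first is whether a nonuniform population always has a self-consistent mean trajectory. The second is whether a finite group has an actual Nash equilibrium, as opposed to an asymptotic one. For the model of [1] with square integrable initial states, both answers are positive. In the matrix-weighted model of [4], we determine exactly which sets of positive definite social weights guarantee positive answers.

## II. Problem Statement and Contributions

We first state a model that contains those of [1] and [4], and then compare our results with earlier ones.

### A. Dynamics, Costs and Strategies

Fix a horizon $T>0$ and destinations $p_1,\dots,p_l\in\mathbb R^n$. Agent $i\in\{1,\dots,N\}$, $N\ge2$, has the dynamics
$$dx_i=(A_ix_i+B_iu_i)\,dt+\sigma_i\,dw_i,\qquad x_i(0)=x_i^0, \tag{1}$$
where $u_i(t)\in\mathbb R^d$ and $w_i$ is a Brownian motion in $\mathbb R^n$. Its parameter is $\theta_i=(A_i,B_i,\sigma_i,Q_i,R_i,M_{i1},\dots,M_{il})$, with $Q_i\succeq0$, $R_i\succ0$ and $M_{ij}\succ0$. Its *type* is $\tau_i=(\theta_i,x_i^0)$. The types are independent, with laws $P_1,\dots,P_N$. These laws may be Dirac masses, and $\theta_i$ may depend on $x_i^0$.

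With $\bar x=\frac1N\sum_kx_k$, the cost of agent $i$ is
$$J_i=\mathbb E\Big(c_i+\tfrac12\|x_i-\bar x\|_{Q_i}^2\,\Big|\,\tau_i\Big),\qquad c_i=\tfrac12\|u_i\|_{R_i}^2+\tfrac12\min_{j}|x_i(T)-p_j|^2_{M_{ij}}. \tag{2}$$
Here $|z|_S^2=z^TSz$ and $\|y\|_S^2=\int_0^T|y(t)|_S^2\,dt$.

We use the weak formulation of stochastic control. A *control law* is the distribution $\nu$ of a pair of continuous paths $(w,U)$ such that $w$ is a Brownian motion in the filtration $(\mathcal F_t)$ of the pair, and $U(t)=\int_0^tu\,ds$ with $\mathbb E\int_0^T|u|^2dt<\infty$. It is *pure* if $U$ is a function of $w$. A *decentralized strategy* is a Borel map $\mu$ from types to control laws. The agents run their strategies independently, and we consider profiles with $\mathbb E(c_i+\|x_i\|^2_I)<\infty$ for all $i$.

**Definition 1.** A profile of decentralized strategies is a *Nash equilibrium* if, for each $i$ and $P_i$-almost every type, no other control law gives agent $i$ a smaller cost $J_i$.

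Deviations that also use the other agents' states are treated in Section VI.

### B. Assumptions

**Assumption 1.** For each type law under consideration, the zero control gives $\mathbb E(c+\|x\|_I^2)<\infty$.

This holds if $\theta$ lies in a compact set and $\mathbb E|x^0|^2<\infty$, as in [1, Sec. VI] and [4].

**Assumption 2 (proportional weights).** There is a matrix $Q_0\succ0$ such that every type has $Q=qQ_0$, where the scalar $q>0$ may depend on the type.

This holds in [1], where $Q_i=qI$, and in every scalar model with positive weights. Dividing an agent's cost by its own $q$ does not change its preferences. Under Assumption 2 we therefore normalize to $Q_i=Q_0$. Assumption 1 and all cost values then refer to the normalized costs.

### C. Earlier Results and our Contributions

The mean field games (MFG) method [8], [9] replaces $\bar x$ by a deterministic path and asks that the optimal responses reproduce this path on average. For the noiseless model, [1] proves that such a fixed point exists in three cases:

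- finitely many uniform agents, with $l=2$ and a sign condition [1, Thm. 5];
- a uniform population whose initial law gives no mass to hyperplanes [1, Thm. 6];
- a nonuniform population whose initial law gives no mass to quadrics, under a smallness condition that holds for short horizons [1, Thm. 8].

The fixed points yield $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$ [1, Thm. 9]. The smallness condition remains in [5, Thm. 4]. The noisy model of [4] has finitely many parameter values and invertible $\sigma$. It requires $BR^{-1}B^T$ to be a multiple of $\sigma\sigma^T$, and a nonsymmetric Riccati equation to be solvable on $[0,T]$. Its equilibria are also asymptotic. The general existence theorem of [10] does not apply, because it needs the control cost to grow faster than the state costs.

After treating the tracking problem in Section III, we prove the following.

1. Under Assumptions 1 and 2, a fixed point exists for every horizon, with no condition on atoms or on the noise matrices (Theorem 3, Section IV).
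2. Any two nonproportional positive definite weights occur in a game with no fixed point, and in a game with no Nash equilibrium (Theorem 4). For arbitrary weights, a fixed point still exists outside a discrete set of horizons, provided that the parameter set is compact, the initial state is square integrable, and each agent's terminal weights are multiples of one another (Theorem 5). Both results are in Section V.
3. Under Assumptions 1 and 2, an exact Nash equilibrium exists for every $N$. For identically distributed types, it can be chosen so that fully informed deviations save at most $\mathbb EJ_i/N$ on average (Theorem 6). The cheapest mean field fixed point also has an explicit average error of order $1/N$ (Theorem 7). Both results are in Section VI.
4. The constant in $\mathbb EJ_i/N$ is optimal, whereas other fixed points can have errors of order arbitrarily close to $N^{-1/2}$ (Theorem 8, Section VII).

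Several of our tools are known. Obtaining equilibria by minimizing a potential is classical for finite games [11] and for MFGs [9], [12]–[14]. The descent inequality (7) is the one behind Lloyd's algorithm [15], and the irrelevance of ties at a minimizer parallels a property of optimal quantizers [16]. Section III follows the compactification method of [17] and [10].

For convex linear quadratic games, exact decentralized equilibria appear in [18], errors of order $1/N$ in [19], and existence on all horizons under attraction to the mean in [20]. Those results do not cover the cost (2). General approximation results for large games include [21] and [22]. We know of no earlier version of the characterization in items 1 and 2, or of the sharp, parameter-free bound in item 3.

### D. Notation

We write $H=L^2([0,T],\mathbb R^n)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the weight $Q_0$ when Assumption 2 is in force, and to the weight $I$ otherwise. The set of control laws, with the topology of weak convergence, is $\mathcal U$. The joint law of $(\tau,w,U)$ under a type law $P$ and a strategy $\mu$ is $P\otimes\mu$, and $m(\mu)=\mathbb Ex\in H$ is the resulting mean path. Finally,
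$$\bar x_{-i}=\frac1{N-1}\sum_{k\ne i}x_k,\qquad \eta=1-\frac1N,\qquad \kappa_N=\eta^2 .$$

## III. Tracking Problem

For a path $y\in H$, a weight $\kappa\in(0,1]$ and a type $\tau$, define
$$f_\kappa(\tau,\nu,y)=\mathbb E_\nu\Big(c+\frac\kappa2\|x-y\|_Q^2\Big),\qquad v_\kappa(\tau,y)=\inf_{\nu\in\mathcal U}f_\kappa(\tau,\nu,y). \tag{3}$$
The mean field problem has $\kappa=1$, and the finite game will use $\kappa=\kappa_N$. Given a type law $P$, a *$\kappa$-best response* to $y$ is a strategy that attains the infimum in (3) for $P$-almost every $\tau$.

**Lemma 1.** The following statements hold.

(i) The state path $x$ is a continuous function of $(\tau,w,U)$, and $c$ is a nonnegative lower semicontinuous one.

(ii) If $\mathbb Ec$ is bounded along a sequence $P\otimes\mu_k$, then a subsequence converges weakly to $P\otimes\mu$ for some strategy $\mu$.

(iii) The infimum in (3) is attained, and a minimizer can be chosen as a Borel function of $(\tau,y)$. The set of minimizers is convex.

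*Proof:* See Appendix A. ∎

The next lemma describes the minimizers. Let $j^*$ be the smallest index attaining the minimum in (2).

**Lemma 2.** Let $\nu$ attain the infimum in (3).

(i) For almost every $t$, almost surely,
$$Ru(t)=-B^T\,\mathbb E\Big(\kappa\int_t^Te^{A^T(s-t)}Q(x-y)(s)\,ds+e^{A^T(T-t)}M_{j^*}\big(x(T)-p_{j^*}\big)\,\Big|\,\mathcal F_t\Big). \tag{4}$$

(ii) The control is a local state feedback $u(t)=\varphi(t,x(t))$, with $\varphi$ Borel and of linear growth. If $\sigma$ is invertible, $\nu$ is pure.

*Proof:* See Appendix A. ∎

When $\sigma=0$, one minimizer is the deterministic control of [1]: solve the $l$ linear quadratic tracking problems and follow the cheapest, breaking ties by the smallest index. Indeed, no realization of a control costs less. This choice is Borel in $\tau$. Pure best responses therefore exist whenever each $\sigma$ is zero or invertible.

## IV. Fixed Point – Proportional Weights

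Fix a type law $P$. Let $G_\kappa(y)$ be the set of mean paths $m(\mu)$ of the $\kappa$-best responses to $y$. A *fixed point* is a path $y\in G_1(y)$. We obtain one by minimizing the average tracking cost
$$V_\kappa(y)=\int v_\kappa(\tau,y)\,P(d\tau). \tag{5}$$

**Theorem 3.** Under Assumptions 1 and 2, the following statements hold for every $T>0$ and $\kappa\in(0,1]$.

(i) $V_\kappa$ attains its minimum $V_\kappa^*$ on $H$.

(ii) Every minimizer $y$ satisfies
$$G_\kappa(y)=\{y\}. \tag{6}$$
In particular, a minimizer of $V_1$ is a fixed point however ties are broken.

(iii) For all $y\in H$ and $y'\in G_\kappa(y)$,
$$V_\kappa(y')\le V_\kappa(y)-\frac\kappa2\|y'-y\|^2 . \tag{7}$$

*Proof:* See Appendix B. ∎

For a compact parameter set and $\mathbb E|x^0|^2<\infty$, the mean paths of best responses are continuous. Hence [1, Thm. 8] holds without its smallness condition and without its condition on quadrics. Taking for $P$ the empirical measure of $N$ given types, we also see that the finite population map of [1, Sec. IV] has a fixed point for every $l$.

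The average cost at a fixed point $y$ is $V_1(y)$. The minimizers of $V_1$ are thus the cheapest fixed points, which is the selection suggested in [1]. By (7), the plain iteration $y_{k+1}\in G_1(y_k)$ has no nonconstant cycle, although it need not reach a global minimizer.

## V. Fixed Point – Nonproportional Weights

### A. Nonexistence

Consider two classes $s=1,2$ in proportions $\alpha_1,\alpha_2>0$, with $\alpha_1+\alpha_2=1$. Class $s$ has
$$A=0,\qquad B=I,\qquad Q=Q^s,\qquad R=M_1=\dots=M_l=R^s, \tag{8}$$
an arbitrary noise matrix, and a square integrable initial state with mean $a_s$. Let $\Delta=\max_{j,k}|p_j-p_k|$.

**Theorem 4.** Let $Q^1,Q^2\succ0$ be nonproportional, and fix any $T$, $\alpha_1$, $\alpha_2$ and destinations. There exist $R^1,R^2\succ0$ and a unit vector $\ell$ such that the following statements hold whenever $|\ell^T(a_1-a_2)|>\Delta$.

(i) The population (8) has no fixed point.

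(ii) If $\alpha_1N$ is an integer, the game with $\alpha_sN$ agents in class $s$, and with $R^s$ replaced by $\eta R^s$ in (8), has no Nash equilibrium.

*Proof:* See Appendix B. ∎

Theorems 3 and 4 give a characterization. Let $\mathcal Q$ be a set of positive definite matrices, and consider all populations with weights in $\mathcal Q$, a compact parameter set and square integrable initial states. *All of them have a fixed point if and only if the elements of $\mathcal Q$ are proportional.* By Theorem 6 below, the same equivalence holds for Nash equilibria of finite games.

### B. Existence outside a Discrete Set of Horizons

The obstruction in Theorem 4 is a resonance of a linear operator. For a parameter $\theta$, let
$$(Lu)(t)=\int_0^te^{A(t-s)}Bu(s)\,ds,\qquad Fu=(Lu)(T).$$
Suppose that $M_1,\dots,M_l$ are scalar multiples of one another, and let $M$ be the smallest. With $*$ denoting the $L^2$ adjoint, define
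$$S=R+L^*QL+F^*MF,\quad K^\theta=LS^{-1}L^*Q,\quad D^\theta=LS^{-1}F^*M,\quad K=\mathbb EK^\theta. \tag{9}$$

**Theorem 5.** Suppose that $\mathbb E|x^0|^2<\infty$ and that $\theta$ lies in a compact set $\Theta$. Suppose also that, for each $\theta\in\Theta$, the matrices $M_1,\dots,M_l$ are scalar multiples of one another. The weights $Q\succeq0$ need not be proportional. If $I-K$ is invertible, a fixed point exists. Moreover, $I-K$ is invertible for all but finitely many $T$ in each bounded interval.

*Proof:* See Appendix B. ∎

The condition on the terminal weights holds in both [1] and [4]. Invertibility of $I-K$ amounts to unique solvability of a linear two-point boundary value problem, which is what the Riccati assumption of [4] is used to ensure. The gap between these two kinds of conditions is studied for convex games in [23]. No relation between $\sigma$ and $B$ is needed here.

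**Remark 1.** In [1, Thm. 5], nonexistence for uniform agents is shown under the hypothesis $\xi_{12}(p_1-p_2)<0$. This does not conflict with Theorem 3, because the hypothesis is never met. Put $z=D^\theta(p_1-p_2)$. The cost advantage of $p_1$ over $p_2$ depends on the tracked path $y$ through $q\int_0^Tz^Ty\,dt$. Moving the whole population from $p_2$ to $p_1$ changes the self-consistent path by $(I-K)^{-1}z$. Thus $\xi_{12}(p_1-p_2)=q\int_0^Tz^T(I-K)^{-1}z\,dt$. This is nonnegative, since $K=qLS^{-1}L^*$ is self-adjoint with norm less than one.

## VI. Nash Equilibrium

We return to the finite game. Since $x_i-\bar x=\eta(x_i-\bar x_{-i})$ and the agents are independent,
$$J_i=f_{\kappa_N}\big(\tau_i,\mu_i(\tau_i),\mathbb E\bar x_{-i}\big)+\frac{\kappa_N}2\,\mathbb E\big(\|\bar x_{-i}-\mathbb E\bar x_{-i}\|_{Q_i}^2\,\big|\,\tau_i\big). \tag{10}$$
The last term does not depend on $\mu_i$. A profile is therefore a Nash equilibrium exactly when each $\mu_i$ is a $\kappa_N$-best response to $\mathbb E\bar x_{-i}$.

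Now suppose that agent $i$ is told at time $0$ the types and the entire trajectories of the others, who keep their strategies. Its least conditional cost is then $v_{\kappa_N}(\tau_i,\bar x_{-i})$, so its expected saving is
$$\epsilon_i=\mathbb EJ_i-\mathbb E\,v_{\kappa_N}(\tau_i,\bar x_{-i})\ \ge0 . \tag{11}$$
The other agents' paths do not react to the deviation and are independent of $w_i$. Hence $\epsilon_i$ also bounds the expected gain from the full state feedback deviations considered in [1]. Note that (11) averages over the agent's own type.

**Theorem 6.** Under Assumptions 1 and 2, the following statements hold for every $T>0$ and $N\ge2$.

(i) The game has a Nash equilibrium in decentralized strategies. It can be chosen pure if each $\sigma_i$ is zero or invertible. If the types are deterministic and there is no noise, it can be chosen with $\epsilon_i=0$ for all $i$.

(ii) Suppose that $P_1=\dots=P_N=P$. Let $y$ minimize $V_{\kappa_N}$, and let all agents use the same $\kappa_N$-best response to $y$. This profile is a Nash equilibrium, and
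$$\epsilon_i\le\frac{\mathbb EJ_i}{N}\le\frac{V^*_{\kappa_N}}{N-1}. \tag{12}$$

*Proof:* See Appendix C. ∎

In (ii), an agent needs only its own type and state, the law $P$, the number $N$, and the agreed minimizer. The construction is the mean field one, with the social weight multiplied by $(1-1/N)^2$.

The next result concerns the uncorrected mean field strategies. It allows different type laws, and it also covers a tracked path that is only approximately optimal.

**Theorem 7.** Under Assumptions 1 and 2, define $V_1$ from $P=\frac1N\sum_iP_i$. If all agents use the same $1$-best response to a path $y\in H$, then
$$\frac1N\sum_{i=1}^N\epsilon_i\le V_1(y)-V_1^*+\frac{4V_1(y)}N . \tag{13}$$
In particular, a cheapest fixed point gives $\sum_i\epsilon_i\le4V_1^*$. If the laws $P_i$ coincide, it gives $\epsilon_i\le4V_1^*/N$ for every $i$.

*Proof:* See Appendix C. ∎

## VII. Examples

Two scalar examples show the limits of these bounds. Both belong to the model of [1] and have
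$$T=1,\qquad A=\sigma=0,\qquad Q=R=1,\qquad p_1=1,\qquad p_2=-1,$$
with identically distributed types.

In *Example 1*, a few agents cannot move and the others move cheaply. The initial state is standard normal and $M_1=M_2=1/b$. Independently of the initial state, $B=0$ with probability $\delta$ and $B=b$ otherwise.

In *Example 2*, many agents are almost undecided. Here $B=M_1=M_2=1$, and $x^0$ is symmetric with $\mathbb P(|x^0|\le s)=s^\gamma$ for $0\le s\le1$, where $0<\gamma<1$.

**Theorem 8.** The following statements hold.

(i) Fix $N\ge2$ and $\lambda<1$. For suitable $\delta$ and $b$ in Example 1, *every* profile of decentralized strategies has $\epsilon_i>\lambda J^*/N$ for all $i$. Here $J^*$ is the expected cost at any equilibrium given by Theorem 6(ii).

(ii) In Example 2, $y=0$ is a fixed point. When all agents use their $1$-best response to it, $\epsilon_i\ge C_\gamma N^{-(1+\gamma)/2}$ for some $C_\gamma>0$ and all large $N$.

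*Proof:* See Appendix C. ∎

By (i), no decentralized design improves the constant in the first inequality of (12) over the whole class of models. By (ii), the rate $1/N$ depends on which fixed point is selected. No rate $N^{-a}$ with $a>1/2$ holds for all fixed points, even for bounded initial states with a density.

## VIII. Conclusion

With proportional social weights, independent types and finite expected costs, the collective choice game has a mean field fixed point and exact decentralized Nash equilibria on every horizon. Among positive definite weights, proportionality is exactly what guarantees this. For identically distributed types, there is an equilibrium at which complete information about the others is worth at most the fraction $1/N$ of an agent's expected cost.

Two questions are left open. We do not know whether pure best responses always exist when $\sigma$ is singular but nonzero. We also give no efficient method for minimizing the nonconvex function $V_\kappa$, although (13) measures the effect of inexact minimization for the mean field strategies.

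## Appendix A

### A. Proof of Lemma 1

The state solves $x(t)=x^0+\int_0^tAx\,ds+BU(t)+\sigma w(t)$. By Gronwall's inequality, it is continuous in $(\tau,w,U)$ for the supremum norm. Set $\|u\|_R^2=+\infty$ when $U$ has no square integrable derivative. Then
$$\|u\|_R^2=\sup\sum_k\frac{|U(t_{k+1})-U(t_k)|_R^2}{t_{k+1}-t_k},$$
where the supremum runs over the partitions of $[0,T]$. This is lower semicontinuous in $(R,U)$, which proves (i).

For (ii), choose a compact set of types with $P$-measure close to one. On it, $R\succeq rI$ for some $r>0$. The sets $\{U:\int|u|^2\le C\}$ are compact by the Arzelà–Ascoli theorem, and the laws of $\tau$ and $w$ are fixed. Markov's inequality then shows that the sequence is tight. A limit point has first marginal $P$, so it disintegrates as $P\otimes\mu$.

The Brownian property of $w$ under a law $\nu$ is equivalent to the countably many identities
$$\mathbb E_\nu\Big[\chi\cdot\big(e^{\mathrm ia^T(w(t)-w(s))}-e^{-|a|^2(t-s)/2}\big)\Big]=0 . \tag{14}$$
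Here $a$ and $s<t$ are rational, and $\chi=e^{\mathrm i\Lambda}$, where $\Lambda$ is a rational linear form in finitely many values of $(w,U)$ at rational times up to $s$. The integrands are bounded and continuous. Multiplying them by bounded continuous functions of $\tau$ and passing to the limit shows that $\mu(\tau)$ satisfies (14) for almost every $\tau$.

By (i) and the portmanteau theorem, $\mathbb Ec<\infty$ in the limit. Hence $\mu(\tau)\in\mathcal U$ almost everywhere. We use the zero control on the exceptional set, which proves (ii).

For (iii), apply (ii) to a Dirac mass. The sets $\{\nu\in\mathcal U:\mathbb E_\nu\int|u|^2\le C\}$ are then compact, so $\mathcal U$ is $\sigma$-compact. By (i), $f_\kappa$ is jointly lower semicontinuous, and so its infimum is attained.

We now use [24, Cor. 1]. Consider a real Borel function on a Borel subset of a product of Polish spaces, whose sections are $\sigma$-compact. If the function is lower semicontinuous and attains its infimum on each section, it has a Borel minimizer. This gives the required selection. Convexity follows because (14) and $f_\kappa$ are linear in $\nu$.

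### B. Proof of Lemma 2

Let $h$ be bounded and progressively measurable. Replacing $u$ by $u+\varepsilon h$ gives another control law and changes $x$ by $\varepsilon Lh$. Evaluate the new terminal cost at the old index $j^*$. This bounds the new cost from above by a quadratic polynomial in $\varepsilon$, which equals the optimal cost at $\varepsilon=0$. The linear coefficient therefore vanishes:
$$\mathbb E\Big(\int_0^T\big\{h^TRu+\kappa(Lh)^TQ(x-y)\big\}dt+(Fh)^TM_{j^*}\big(x(T)-p_{j^*}\big)\Big)=0 .$$
Since $h$ is arbitrary, Fubini's theorem gives (4).

Next fix $t$. Switching the control off after time $t$ on any event of $\mathcal F_t$ gives a control law. By optimality,
$$\mathbb E\Big(\kappa\int_t^T|x-y|_Q^2\,ds+|x(T)-p_{j^*}|_{M_{j^*}}^2\,\Big|\,\mathcal F_t\Big)\le C\big(1+|x(t)|^2\big),$$
with $C$ independent of $t$. The Cauchy–Schwarz inequality in (4) gives $|u(t)|\le C'(1+|x(t)|)$. We can thus choose a Borel function $\varphi$ of linear growth with $\varphi(t,x(t))=\mathbb E(u(t)\mid x(t))$ for almost every $t$.

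The mimicking theorem [25, Cor. 3.7] applies to any Itô process with integrable drift and covariance. It states that the equation obtained by conditioning these coefficients on the current state has a weak solution with the same marginal law at each time. Here that equation is
$$d\tilde x=\big(A\tilde x+B\varphi(t,\tilde x)\big)dt+\sigma\,d\tilde w. \tag{15}$$
The control $\varphi(t,\tilde x)$ has the same expected state costs as $u$. Its expected control cost is smaller by $\frac12\mathbb E\|u-\varphi(\cdot,x)\|_R^2$. Optimality forces $u=\varphi(\cdot,x)$.

For a constant invertible $\sigma$ and a bounded measurable drift, pathwise uniqueness holds [26]. Stopping at the exit times of balls extends it to (15). By the Yamada–Watanabe theorem, $x$, and hence $u$, is a function of $w$.

## Appendix B

### A. Proof of Theorem 3

For a strategy $\mu$, define
$$W(\mu)=\mathbb Ec+\frac\kappa4\,\mathbb E\|x-x'\|^2,$$
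where $x'$ is an independent copy of $x$ under $P\otimes\mu$. Suppose that $W(\mu)<\infty$. By Fubini's theorem, $\mathbb E\|x-z\|^2<\infty$ for some $z\in H$, so $\mathbb E\|x\|^2<\infty$. Since all types have the same weight $Q_0$, the variance decomposition gives
$$\int f_\kappa(\tau,\mu(\tau),y)\,P(d\tau)=W(\mu)+\frac\kappa2\|m(\mu)-y\|^2\qquad\text{for all }y\in H. \tag{16}$$
Taking $y=m(\mu)$ yields $V_\kappa(m(\mu))\le W(\mu)$.

By Assumption 1, $V_\kappa$ is finite everywhere. If $\mu$ is a $\kappa$-best response to $y$, then $W(\mu)<\infty$, and (16) reads
$$V_\kappa(y)=W(\mu)+\frac\kappa2\|m(\mu)-y\|^2 . \tag{17}$$
Together with the previous inequality, this proves (iii).

The zero control has finite $W$. By Lemma 1(ii), a minimizing sequence for $W$ has a subsequence with $P\otimes\mu_k\to P\otimes\mu^*$. The products of these laws with themselves also converge weakly. Now $W$ is the integral of a nonnegative lower semicontinuous function against this product, so $\mu^*$ minimizes $W$. By (17), every $y$ satisfies
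$$V_\kappa(y)\ge W(\mu^*)\ge V_\kappa(m(\mu^*)).$$
This proves (i).

Finally, $G_\kappa(y)$ is nonempty by Lemma 1(iii). If $y$ is a minimizer, (7) forces each element of $G_\kappa(y)$ to equal $y$. This proves (ii).

### B. Proof of Theorem 4

By the intermediate value theorem, there is $\omega\in(\frac\pi{2T},\frac\pi T)$ with
$$\omega\cos\omega T+\sin\omega T=0 . \tag{18}$$

We first construct $R^1$ and $R^2$. Some vector $z$ makes $Q^1z$ and $Q^2z$ linearly independent. Otherwise every nonzero vector would be an eigenvector of $(Q^1)^{-1}Q^2$, and the weights would be proportional. Choose $h$ with $h^TQ^1z>0>h^TQ^2z$, and scale it so that $(-h-\omega^2z)^TQ^2z>0$.

Whenever $a^Tb>0$, the matrix
$$\frac{bb^T}{a^Tb}+I-\frac{aa^T}{|a|^2}$$
is positive definite and maps $a$ to $b$. Hence there are $S_1,S_2\succ0$ with $S_1Q^1z=h$ and $S_2Q^2z=-h-\omega^2z$. The matrix $S_1Q^1+S_2Q^2$ then has the eigenvalue $-\omega^2$. Let $\ell$ be a corresponding real unit left eigenvector, and set
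$$R^1=\alpha_2S_1^{-1},\qquad R^2=\alpha_1S_2^{-1}.$$

Suppose that $y$ is a fixed point, and let $m_s$ be the mean path of class $s$. Then $y=\alpha_1m_1+\alpha_2m_2$. Taking expectations in (4) gives
$$\ddot m_s=(R^s)^{-1}Q^s(m_s-y),\qquad m_s(0)=a_s,\qquad \dot m_s(T)+m_s(T)\in\operatorname{conv}\{p_1,\dots,p_l\}. \tag{19}$$
We have $m_1-y=\alpha_2(m_1-m_2)$ and $m_2-y=-\alpha_1(m_1-m_2)$. Therefore $\zeta=\ell^T(m_1-m_2)$ satisfies
$$\ddot\zeta=-\omega^2\zeta,\qquad|\dot\zeta(T)+\zeta(T)|\le\Delta.$$
Write $\zeta(t)=\zeta(0)\cos\omega t+C\sin\omega t$. By (18), the second term contributes nothing to $\dot\zeta(T)+\zeta(T)$. Using (18) again,
$$|\dot\zeta(T)+\zeta(T)|=|\zeta(0)|\,|\cos\omega T-\omega\sin\omega T|=|\zeta(0)|\sqrt{1+\omega^2}>\Delta .$$
This contradiction proves (i).

For (ii), suppose that a Nash equilibrium exists. By (10), equation (4) holds for an agent $i$ of class $s$ with $\kappa=\eta^2$, $y=\mathbb E\bar x_{-i}$ and $R=M_j=\eta R^s$. Thus
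$$\frac{d^2}{dt^2}\mathbb Ex_i=\eta(R^s)^{-1}Q^s\,\mathbb E(x_i-\bar x_{-i})=(R^s)^{-1}Q^s\,\mathbb E(x_i-\bar x),$$
with the boundary conditions of (19). Averaging over each class gives (19) with $y=\mathbb E\bar x$, and the same contradiction follows.

### C. Proof of Theorem 5

We first show that $G_1$ is a bounded perturbation of an affine map. Write $M_j=\rho_jM$, where all $\rho_j\ge1$ and $\rho_{j_0}=1$. Put $\rho=\rho_{j^*}$ and $a=|x(T)-p_{j^*}|_M$. The definition of $j^*$ gives $\sqrt\rho\,a\le a+|p_{j^*}-p_{j_0}|_M$, and hence
$$(\rho-1)a\le(\sqrt\rho+1)\,|p_{j^*}-p_{j_0}|_M .$$
Consequently, the random vector $\tilde p=p_{j^*}-(\rho-1)(x(T)-p_{j^*})$ is bounded by a constant $C_0$ that depends only on $\Theta$ and the destinations. It satisfies
$$M_{j^*}\big(x(T)-p_{j^*}\big)=M\big(x(T)-\tilde p\big).$$

Taking expectations given $\tau$ in (4), we obtain
$$S\,\mathbb E(u\mid\tau)=L^*Q\big(y-e^{A\cdot}x^0\big)+F^*M\big(\mathbb E(\tilde p\mid\tau)-e^{AT}x^0\big).$$
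Therefore $\mathbb E(x\mid\tau)=K^\theta y+g(\tau)+D^\theta\,\mathbb E(\tilde p\mid\tau)$, where $g(\tau)$ is linear in $x^0$ and does not depend on $y$.

The operators in (9) are norm continuous in $\theta$, and each $K^\theta$ is compact. Hence $K$ is compact. The closed convex hull $\mathcal C$ of the compact set $\{D^\theta p:\theta\in\Theta,\ |p|\le C_0\}$ is compact in $H$. With $\bar g=\mathbb Eg(\tau)$, we have
$$G_1(y)\subset Ky+\bar g+\mathcal C . \tag{20}$$

By Lemma 1(iii), $G_1$ has nonempty convex values. To see that its graph is closed, let $y_k\to y$, and let $\mu_k$ be best responses to $y_k$ with $m(\mu_k)\to z$. Comparison with the zero control bounds $\mathbb Ec$, and hence $\mathbb E\|x\|^2$, uniformly in $k$. Along a subsequence, $P\otimes\mu_k\to P\otimes\mu$. Uniform integrability gives $m(\mu)=z$. If $\mu'$ is a best response to $y$, lower semicontinuity gives
$$\int f_1(\tau,\mu,y)\,dP\le\liminf_k\int f_1(\tau,\mu_k,y_k)\,dP\le\lim_k\int f_1(\tau,\mu',y_k)\,dP=\int v_1(\tau,y)\,dP .$$
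So $\mu$ is a best response to $y$, and $z\in G_1(y)$.

Assume that $I-K$ is invertible, and put $y_z=(I-K)^{-1}(\bar g+z)$ for $z\in\mathcal C$. By (20), the correspondence $z\mapsto G_1(y_z)-Ky_z-\bar g$ maps the compact convex set $\mathcal C$ into itself. It has a closed graph and nonempty convex values, so it has a fixed point $z$ by the Kakutani–Fan–Glicksberg theorem [27]. Then $y_z=Ky_z+\bar g+z\in G_1(y_z)$.

It remains to vary $T$. Rescale time to $[0,1]$, and define
$$(L_Tu)(t)=T\int_0^te^{TA(t-s)}Bu(s)\,ds,\qquad \tilde F_Tu=\int_0^1e^{TA(1-s)}Bu(s)\,ds .$$
Then $K$ becomes
$$K_T=\mathbb E\big(L_TS_T^{-1}L_T^*Q\big),\qquad S_T=R+L_T^*QL_T+T\tilde F_T^*M\tilde F_T .$$
Reading $*$ as transposition of the kernel extends $L_T$, $L_T^*$ and $S_T$ to entire functions of $T$. For real $T\ge0$, we have $S_T\succeq R\succeq rI$ uniformly on $\Theta$, for some $r>0$. By compactness of $\Theta$, there is a connected open complex neighborhood of $[0,\infty)$ on which all the $S_T$ have inverses of norm at most $2/r$. On this neighborhood, $K_T$ is an analytic family of compact operators, and $K_0=0$.

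The analytic Fredholm theorem [28, Thm. VI.14] states that, for such a family, $I-K_T$ is invertible either nowhere or outside a set with no accumulation point in the domain. Since $K_0=0$, the second alternative holds.

## Appendix C

### A. Proof of Theorem 6

Write $\kappa=\kappa_N$. For a profile of decentralized strategies, define
$$\Phi=\mathbb E\Big(\sum_ic_i+\frac\kappa{2(N-1)}\sum_{i<k}\|x_i-x_k\|^2\Big).$$
It is finite for the zero controls. If it is finite, then independence and Fubini's theorem give $\mathbb E\|x_i\|^2<\infty$ for all $i$. Apply Lemma 1(ii) to each agent along a minimizing sequence. The product laws converge weakly, so $\Phi$ attains its minimum by Lemma 1(i).

We have
$$\frac1{N-1}\sum_{k\ne i}\|x_i-x_k\|^2=\|x_i-\bar x_{-i}\|^2+\frac1{N-1}\sum_{k\ne i}\|x_k-\bar x_{-i}\|^2 .$$
Hence $\Phi-\mathbb EJ_i$ does not depend on $\mu_i$. At a minimizer of $\Phi$, each $\mu_i$ therefore minimizes $\mathbb EJ_i$. By (10) and Lemma 1(iii), it is a $\kappa$-best response to $\mathbb E\bar x_{-i}$. Thus every minimizer of $\Phi$ is a Nash equilibrium.

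For $i=1,\dots,N$ in turn, replace $\mu_i$ by a best response to the current profile that is deterministic on the types with $\sigma=0$. Each replacement leaves $\Phi$ at its minimum, so the final profile is still an equilibrium. By Lemma 2(ii), it is pure if each $\sigma_i$ is zero or invertible. If the types are deterministic and there is no noise, all its paths are deterministic. Then $\bar x_{-i}=\mathbb E\bar x_{-i}$, and (10) and (11) give $\epsilon_i=0$. This proves (i).

In (ii), equation (6) gives $\mathbb Ex_k=y$ for every $k$. So $\mathbb E\bar x_{-i}=y$, and the profile is an equilibrium. Put
$$\beta=\frac\kappa2\,\mathbb E\|\bar x_{-i}-y\|^2=\frac{\kappa}{2(N-1)}\,\mathbb E\|x_i-y\|^2 .$$
By (10), $\mathbb EJ_i=V_\kappa^*+\beta$. Since $\tau_i$ is independent of $\bar x_{-i}$ and has law $P$,
$$\mathbb E\,v_\kappa(\tau_i,\bar x_{-i})=\mathbb E\,V_\kappa(\bar x_{-i})\ge V_\kappa^* .$$
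Hence $\epsilon_i\le\beta$. Moreover, $c_i\ge0$ gives
$$V_\kappa^*=\mathbb Ec_i+(N-1)\beta\ge(N-1)\beta.$$
It follows that $N\beta\le\mathbb EJ_i\le\frac N{N-1}V_\kappa^*$, which proves (12).

### B. Proof of Theorem 7

The average $\bar x$ minimizes $z\mapsto\sum_i\|x_i-z\|^2$. Therefore
$$\frac12\sum_i\mathbb E\|x_i-\bar x\|^2\le\sum_i\mathbb EJ_i\le\sum_i\mathbb E\Big(c_i+\frac12\|x_i-y\|^2\Big)=NV_1(y). \tag{21}$$

Fix a realization of the $N$ paths. We have $\bar x_{-i}-\bar x=(\bar x-x_i)/(N-1)$. The inequality $\|a+b\|^2\le\eta^{-1}\|a\|^2+N\|b\|^2$ gives, for all $z\in H$,
$$\|z-\bar x\|^2\le\frac1\eta\|z-\bar x_{-i}\|^2+\frac N{(N-1)^2}\|x_i-\bar x\|^2 .$$
Multiply by $\eta^3/2$ and use $c\ge\eta^3c$. For every type $\tau$, we obtain
$$v_{\kappa_N}(\tau,\bar x_{-i})\ge\eta^3v_1(\tau,\bar x)-\frac1{2N}\|x_i-\bar x\|^2 .$$
Keeping the paths fixed, integrate in $\tau$ against $P_i$ and sum over $i$. The first terms on the right add up to $\eta^3NV_1(\bar x)\ge\eta^3NV_1^*$.

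Now take expectations over the paths. Since $\tau_i$ is independent of $\bar x_{-i}$, (21) yields
$$\sum_i\mathbb E\,v_{\kappa_N}(\tau_i,\bar x_{-i})\ge\eta^3NV_1^*-V_1(y).$$
Subtract this from the upper bound on $\sum_i\mathbb EJ_i$ in (21). Using $\eta^3\ge1-3/N$ and $V_1^*\le V_1(y)$ gives (13). When the laws $P_i$ coincide, the $\epsilon_i$ are equal by symmetry.

### C. Proof of Theorem 8

Write $\kappa=\kappa_N$, so that $1/4\le\kappa<1$.

For (i), we first bound $J^*$. Let a mobile agent use $u=-x^0e^{-bt}$, so that $x=x^0e^{-bt}$. Its expected running cost for tracking zero is at most $1/(2b)$. An immobile agent has expected running cost $\kappa/2$. Both have expected terminal cost at most $1/b$. Thus $V_\kappa(0)\le\kappa\delta/2+2/b$, and (12) gives
$$\frac{J^*}N\le\frac1{N-1}\Big(\frac{\kappa\delta}2+\frac2b\Big). \tag{22}$$

Consider any decentralized profile, and let
$$Z=\frac1{N-1}\sum_{k\ne i}1_{\{B_k=0\}}\,x_k^0 .$$
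This variable is centered and independent of agent $i$. Immobile agents stay at their initial states, and different agents are independent. Hence, for all $t$,
$$\mathbb EZ^2=\mathbb E\big(Z\,\bar x_{-i}(t)\big)=\frac\delta{N-1}.$$

Let agent $i$, when it is mobile, add $Ze^{-bt}$ to its control. This adds $Z\phi$ to its state, where $\phi(t)=1-e^{-bt}$. Bound the new terminal cost by using the old destination. The cross terms between $Z$ and the agent's original variables have mean zero. Given that the agent is mobile, its expected cost therefore changes by at most
$$\frac\delta{N-1}\Big(\frac12\int_0^1e^{-2bt}dt+\frac{\phi(1)^2}{2b}+\frac\kappa2\int_0^1(\phi^2-2\phi)\,dt\Big)\le\frac\delta{N-1}\Big(\frac1b-\frac\kappa2\Big),$$
where we used $\phi^2-2\phi=e^{-2bt}-1$. Consequently,
$$\epsilon_i\ge\frac{(1-\delta)\delta}{N-1}\Big(\frac\kappa2-\frac1b\Big).$$
As $b\to\infty$, the ratio of this bound to the right side of (22) tends to $1-\delta$. Choosing $\delta\in(0,1)$ with $\delta<1-\lambda$, and then $b$ large, proves (i).

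For (ii), the optimal path that tracks zero and aims at $p\in\{-1,1\}$ solves $\ddot x=x$ with $\dot x(1)+x(1)=p$. It is
$$x^p(t)=x^0e^{-t}+p\,\psi(t),\qquad\psi(t)=e^{-1}\sinh t,$$
and its cost is $\frac12(x^0)^2-px^0/e+(\cosh1)/(2e)$. The agent thus chooses $p=\operatorname{sign}x^0$. By symmetry the mean path is zero, so zero is a fixed point.

In the finite game, switching from $x^p$ to $x^{-p}$ changes the realized cost of agent $i$ by
$$\frac{2|x_i^0|}e+\frac{1-\kappa}2\big(\|x^p\|^2-\|x^{-p}\|^2\big)+2\kappa p\langle\psi,\bar x_{-i}\rangle\le2|x_i^0|+2\kappa p\langle\psi,\bar x_{-i}\rangle .$$
Here we used $\|x^p\|^2-\|x^{-p}\|^2=4|x_i^0|\int_0^1e^{-t}\psi\,dt\le2|x_i^0|/e$. Let the agent switch when both
$$|x_i^0|\le\frac1{8\sqrt N}\qquad\text{and}\qquad p\langle\psi,\bar x_{-i}\rangle\le-\frac1{\sqrt N}.$$
It then saves at least $1/(4\sqrt N)$.

The first event has probability $(8\sqrt N)^{-\gamma}$. The variables $\langle\psi,x_k\rangle$, $k\ne i$, are independent, identically distributed, bounded, symmetric and nonzero. By the central limit theorem, the probability of the second event given $x_i^0$ tends to a positive constant, and by symmetry it does not depend on $x_i^0$. Hence $\epsilon_i\ge C_\gamma N^{-(1+\gamma)/2}$ for all large $N$.

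## References

Theorem numbers for [1], [4] and [5] refer to the arXiv versions.

[1] R. Salhab, R. P. Malhamé, and J. Le Ny, "A dynamic game model of collective choice in multi-agent systems," arXiv:1506.09210.

[2] I. D. Couzin, J. Krause, N. R. Franks, and S. A. Levin, "Effective leadership and decision-making in animal groups on the move," *Nature*, vol. 433, 2005.

[3] W. Brock and S. Durlauf, "Discrete choice with social interactions," *Rev. Econ. Stud.*, vol. 68, 2001.

[4] R. Salhab, R. P. Malhamé, and J. Le Ny, "Collective stochastic discrete choice problems: A Min-LQG game formulation," arXiv:1604.08136.

[5] R. Salhab, J. Le Ny, and R. P. Malhamé, "Dynamic collective choice: Social optima," arXiv:1606.05272.

[6] N. Toumi, R. Malhamé, and J. Le Ny, "Social optima of a linear quadratic collective choice model under congestion," arXiv:2403.10612.

[7] A. A. Rezaei Lori and P. Grover, "Symmetry-breaking in a discrete-choice LQG mean field game," arXiv:2610.05730.

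[8] M. Huang, P. E. Caines, and R. P. Malhamé, "Large-population cost-coupled LQG problems with nonuniform agents: Individual-mass behavior and decentralized ε-Nash equilibria," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[9] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[10] D. Lacker, "Mean field games via controlled martingale problems: Existence of Markovian equilibria," *Stochastic Process. Appl.*, vol. 125, 2015.

[11] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[12] A. Briani and P. Cardaliaguet, "Stable solutions in potential mean field game systems," arXiv:1612.01877.

[13] P. J. Graber, "Remarks on potential mean field games," arXiv:2405.15921.

[14] F. Höfer and H. M. Soner, "Optimal control and potential games in the mean field," arXiv:2408.00733.

[15] S. P. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

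[16] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[17] N. El Karoui, D. Nguyen, and M. Jeanblanc-Picqué, "Compactification methods in the control of degenerate diffusions: Existence of an optimal control," *Stochastics*, vol. 20, 1987.

[18] B.-C. Wang, H. Zhang, M. Fu, and Y. Liang, "Decentralized strategies for finite population linear-quadratic-Gaussian games and teams," arXiv:2206.05754.

[19] M. Huang and X. Yang, "Linear quadratic mean field games: Decentralized O(1/N)-Nash equilibria," arXiv:2107.09168.

[20] N. Fontana, M. Martini, and H. Pham, "Linear-quadratic mean field games with Volterra dynamics," arXiv:2610.37622.

[21] K. Liu, N. Oudjane, and C. Wan, "Approximate Nash equilibria in large nonconvex aggregative games," arXiv:2011.12604.

[22] M. F. Djete and N. Touzi, "On approximate Nash equilibria in mean field games," arXiv:2601.20910.

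[23] M. Huang and M. Zhou, "Linear quadratic mean field games: Asymptotic solvability and relation to the fixed point approach," arXiv:1903.08776.

[24] L. D. Brown and R. Purves, "Measurable selections of extrema," *Ann. Statist.*, vol. 1, 1973.

[25] G. Brunick and S. Shreve, "Mimicking an Itô process by a solution of a stochastic differential equation," *Ann. Appl. Probab.*, vol. 23, 2013.

[26] A. Yu. Veretennikov, "On strong solutions and explicit formulas for solutions of stochastic integral equations," *Math. USSR Sb.*, vol. 39, 1981.

[27] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[28] M. Reed and B. Simon, *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, 1980.
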